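# Orbit Distance Minimization with Half the Invariants and No Spurious Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

Orbit distance minimization (Nguyen et al., 2023) trains a network to output elements of a matrix group $G\subset\mathrm{GL}(n)$ by penalizing $\|f(h)-f(I)\|$ for an orbit separating invariant $f$. Its guarantee concerns global minimizers, and its general construction uses up to $2n^2+1$ invariants of a reductive group. We show that for every closed volume preserving group, $f$ can be chosen so that all *local* minimizers lie in $G$ and gradient flow converges to $G$ from almost every matrix. If $G$ has finitely many components, $n^2+1$ smooth invariants achieve this. Separating the full-rank orbits takes only $n^2$, which is optimal for every finite group. For volume preserving reductive groups, we determine the exact embedding dimension and obtain the convergence guarantee with polynomials. For compact groups, $n^2+n+5$ polynomials suffice.

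## 1 Introduction

Symmetrization makes an unconstrained network $\phi_\theta$ equivariant by evaluating it in frames chosen by a second network $q_\omega$:
$$\Phi_{\theta,\omega}(\mathbf x)=\mathbb E_{\boldsymbol\epsilon}\big[h\cdot\phi_\theta(h^{-1}\cdot\mathbf x)\big],\qquad h=q_\omega(\mathbf x,\boldsymbol\epsilon)\in\mathbb R^{n\times n}.\tag{1}$$
The frame $h$ should belong to the symmetry group $G$. Kaba et al. (2023) and Kim et al. (2023) enforce this with group-specific procedures such as Gram–Schmidt, which have since been extended to the Lorentz group (Lin et al., 2024; Spinner et al., 2025). Nguyen et al. (2023) use the penalty $\|f(h)-f(I)\|$ instead. They prove that its global minimizers are the elements of $G$ whenever the invariant $f$ separates orbits.

Two issues remain. The first is that gradient methods can stop at local minimizers. The $\mathrm{SO}(2)$ penalty of Nguyen et al. has one at every reflection (Section 3). For $\mathrm O(n)$, the penalty $\|h^\top h-I\|^2$ has no spurious minima (Ge et al., 2017). For finite orthogonal groups, Fan et al. (2020) prove the same for a low-noise likelihood, and find spurious minima at high noise, where the likelihood is governed by invariant polynomials. We know of no guarantee for orbit distances of general matrix groups.

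The second issue is the number of invariants. The general bounds come from generic projection and are about twice the dimension of the domain or of the orbit space (Dufresne, 2008; Dym and Gortler, 2022; Kemper, 2024). For finite groups this is $2n^2+1$. Dym and Gortler remove the factor of two by giving up separation on a lower-dimensional exceptional set.

We address both issues. Our first idea is that full-rank orbit spaces have much less topology than their dimension suggests, so that all full-rank orbits can be separated without the factor of two. Our second idea is to let the determinant govern the penalty near the singular matrices. The determinant is harmonic, which prevents a set of trajectories of positive volume from being trapped there.

We rely on several classical ideas. Lam (1975) and Hiller (1982) used the adjoint bundle to immerse compact homogeneous spaces. The embedding argument in Lemma 5 goes back to Hirsch (1961) and Mazur (1961), and Lemma 7 is an elementary real version of the cancellation theorem of Bass (1964). Morse functions with a single local minimum are due to Morse (1960) and underlie the navigation functions of Koditschek and Rimon (1990).

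## 2 Benign Orbit Distance Minimization

**Problem Definition.** Let $n\ge2$, and let $G\subset\mathrm{GL}(n)$ be a closed subgroup acting on $\mathbb R^{n\times n}$ by left multiplication. We identify a group with the image of its representation. The full-rank orbits $[h]=Gh$ form a manifold
$$X=G\backslash\mathrm{GL}(n),\qquad D=\dim X=n^2-\dim G.$$
An *orbit embedding* is a smooth invariant map on $\mathrm{GL}(n)$ that induces an injective immersion of $X$.

We call $G$ *volume preserving* if $|\det g|=1$ for all $g\in G$. We call it *reductive* if it is cut out of $\mathrm{GL}(n)$ by polynomials and its complex Zariski closure is reductive. Compact groups have both properties. Norms are Euclidean unless marked otherwise.

**Definition.** A smooth invariant $f:\mathbb R^{n\times n}\to\mathbb R^k$, with loss $L(h)=\|f(h)-f(I)\|^2$, is *benign* if:

- **(B1)** It restricts to an orbit embedding, and no invertible matrix has the same value as a singular one.
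- **(B2)** The local minimizers of $L$ on $\mathbb R^{n\times n}$ are exactly the elements of $G$.
- **(B3)** For Lebesgue almost every $h(0)$, the solution of $\dot h=-\nabla L(h)$ converges exponentially to an element of $G$. The constants may depend on $h(0)$.

**Orbit Distances without Spurious Minima.** Property (B1) already gives the optimality theorem of Nguyen et al., with no rank assumption on $h$, and gives their metric on $X$. Our main result adds (B2) and (B3) (proof in A.3).

**Theorem 1.** *Every closed volume preserving group $G\subset\mathrm{GL}(n)$ has a benign invariant $f:\mathbb R^{n\times n}\to\mathbb R^k$. It can be chosen as follows.*

| | Further assumption on $G$ | Type of $f$ | $k$ |
|---|---|---|---|
| (a) | none | smooth | $2D+1$ |
| (b) | finitely many components | smooth | $n^2+1$ |
| (c) | reductive | polynomial | $2D+3$ |
| (d) | compact | polynomial | $n^2+n+5$ |

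Rows (b) and (d) rest on a sharp count of separating invariants. Let $e(G)$ be the least target dimension of an orbit embedding, and let $\mathfrak g$ be the Lie algebra of $G$. The *adjoint bundle* $\mathrm{ad}$ is the vector bundle on $X$ with fiber $h^{-1}\mathfrak gh$ at $[h]$. Let $\gamma(G)\le\dim G$ be the least rank of a bundle stably isomorphic to it, meaning isomorphic after trivial summands are added to each. The following theorem is proved in A.2.

**Theorem 2.** *Let $G\subset\mathrm{GL}(n)$ be closed, with finitely many components.*

*(a) We have $e(G)\le n^2$, and every continuous invariant that separates the full-rank orbits has at least $D$ coordinates. In particular, exactly $n^2$ are needed for every finite group.*

*(b) If $G$ is reductive and volume preserving, then $e(G)=n^2-\dim G+\gamma(G)$.*

*(c) If $G$ is compact, it has a polynomial orbit embedding with $n^2+n+2$ coordinates.*

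For finite groups, Theorem 1(b) is therefore within one coordinate of optimal, and Theorem 1(d) is optimal up to a factor $1+O(1/n)$.

**Discussion on Generality.** Theorem 1 needs some assumption on $G$. If $G$ contains $\frac12I$, every continuous invariant on $\mathbb R^{n\times n}$ is constant. Theorem 2(a) still applies to groups that do not preserve volume. For them, Lemma 9 removes the spurious minima on the component of $X$ containing $[I]$, using one more coordinate.

Halving the dimension requires that we not separate singular orbits from *each other*. Take $G=\{\pm I\}$ and $n=2^j+1$. The full orbit space contains $\mathbb{RP}^m$ with $m=(n-1)^2=4^j$, which has no topological embedding in $\mathbb R^{2m-1}$ (Thom, 1952). Separating all orbits thus takes at least $2(n-1)^2$ continuous invariants.

If dimension is not a concern, such separation can be restored. Let $p$ be any smooth invariant, and let $\sigma$ denote inverse stereographic projection into the unit sphere. The first coordinate of our $f$ is $\delta\in\{\det,\det^2\}$. Replacing it by $(\delta-1)\big(\frac35,\frac45\sigma(p)\big)$ leaves $L$ unchanged and also records $p(h)$ for singular $h$.

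**Final Model.** We keep Equation (1) and use the penalty $\sum_iL(q_\omega(\mathbf x_i,\boldsymbol\epsilon_i))$ with a benign $f$. Suppose that $\omega$ is a local minimizer of this penalty, and that the map from parameters to the tuple of outputs is a submersion at $\omega$. Submersions are open, so by (B2) every output lies in $G$.

## 3 Examples

**Rotations.** For $\mathrm{SO}(2)$, Nguyen et al. use $\|h^\top h-I\|_1+|\det h-1|$ with the entrywise norm. Put $E=h^\top h-I$. Near a reflection, this penalty equals
$$\|E\|_1+1+\sqrt{\det(I+E)}\ \ge\ 2+\tfrac12\|E\|_1-O(\|E\|^2).$$
Every reflection is therefore a local minimizer of value $2$.

Changing the norm does not solve the problem for $\mathrm{SO}(n)$. Consider $\|h^\top h-I\|^2+(\det h-1)^2$ on the compact set $\{\det h<0,\ \|h^\top h-I\|\le\frac12\}$. It exceeds $\frac54$ on the boundary. At $\sqrt{1-n^{-3/4}}\,\mathrm{diag}(-1,1,\dots,1)$, it tends to $1$ as $n\to\infty$. So it has a spurious local minimum for large $n$.

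**Permutations and Reflections.** For $\mathrm S_n$ and each of its subgroups, $e(G)=n^2$. The same value occurs in positive dimension. For $G=\mathrm O(2)\times\mathrm O(1)$, the manifold $X\cong\mathbb{RP}^2\times\mathbb R^6$ is not orientable, so $e(G)=9$ although $D=8$.

**Space-Time Symmetries.** For $\mathrm O(1,3)$, the ten distinct entries of $h^\top\mathrm{diag}(1,-1,-1,-1)h$ form an orbit embedding. Proposition 10 turns it into a benign invariant with 13 polynomial coordinates. The Poincaré and Galilei groups in $\mathrm{GL}(5)$ are not reductive, and are covered by Theorem 1(b). Crystallographic groups and $\mathrm{SL}(n,\mathbb Z)$ are covered by Theorem 1(a).

**Conclusion.** Orbit distances can be freed of spurious minima for all closed volume preserving groups. For groups with finitely many components, the optimal uniform bound for separating full-rank orbits is $n^2$. These are existence results. We give no bounds on degrees or evaluation cost, and (B3) concerns the flow on matrices rather than on network parameters. We do not know whether $n^2+O(n)$ polynomials suffice for all noncompact reductive groups.

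## Appendix A. Proofs

### A.1 Definitions and Known Results

**Definitions.** For a smooth invariant function $u$, put $\mathcal Au(h)=h^\top\nabla u(h)$. This matrix is invariant, since
$$\langle\mathcal Au(h),B\rangle=\tfrac{d}{dt}u(he^{tB})\big|_{t=0}.$$
Its trace is $\mathcal Eu=\langle h,\nabla u\rangle$, and we write $\mathcal A_0u$ for its traceless part. These operators obey the Leibniz rule. They take homogeneous invariant polynomials to invariant polynomials of the same degree, entry by entry.

For volume preserving $G$, put $\delta=\det$ if $G\subset\mathrm{SL}(n)$, and $\delta=\det^2$ otherwise. Then $\delta$ is invariant. With $\kappa=\deg\delta$, we have
$$\mathcal E\delta=\kappa\delta,\qquad\mathcal A_0\delta=0,\qquad\Delta\delta\ge0.\tag{2}$$
The last relation holds because $\det$ is affine in each entry, hence harmonic.

Let $S=\{\delta=1\}$ and $Y=G\backslash S$. The manifold $Y$ has dimension $D-1$, and it is connected because $G$ meets every component of $S$. The coordinates
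$$s=\delta(h),\qquad y=\big[\,|\det h|^{-1/n}\,h\,\mathrm{diag}(\operatorname{sign}\delta(h),1,\dots,1)\big]$$
identify $X$ with $(\mathbb R\setminus0)\times Y$ or $(0,\infty)\times Y$. At an invertible matrix, $\mathcal A_0u=0$ if and only if $d_yu=0$. The positive constants $c,C$ may change from line to line.

**Known results.** We use the following facts.

- **(F1)** An $m$-manifold embeds in $\mathbb R^{2m+1}$ (Whitney). Stably isomorphic real vector bundles on it of equal rank greater than $m$ are isomorphic (Husemoller, 1994).
- **(F2)** A Lie group $G$ with finitely many components has a compact subgroup $K$ such that $K\backslash G$ is diffeomorphic to a Euclidean space (Hochschild, 1965).
- **(F3)** A reductive $G$ is conjugate to a group closed under transposition. For such a group, let $K=G\cap\mathrm O(n)$ and let $\mathfrak p$ be the symmetric part of $\mathfrak g$. Then $G=K\exp\mathfrak p$, and $X$ is diffeomorphic to a vector bundle over $K\backslash\mathrm O(n)$ (Mostow, 1955a,b). Moreover, $\mathfrak p=\mathrm{Ad}(K)\mathfrak a$ for a maximal abelian subspace $\mathfrak a\subset\mathfrak p$ (Cartan).
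- **(F4)** The invariant ring of a complex reductive group $\mathbf G$ is finitely generated. The quotient $\mathbf G\backslash\mathrm{GL}(n,\mathbb C)$ is a smooth affine variety whose coordinate ring consists of the invariant regular functions (Popov and Vinberg, 1994).
- **(F5)** Sets defined by first-order formulas over $\mathbb R$ are semialgebraic. Taking closures or semialgebraic images does not increase dimension. A smooth semialgebraic function has finitely many critical values. A semialgebraic function grows at most polynomially at infinity if it has one variable, or if it is continuous on a closed set (Bochnak et al., 1998).
- **(F6)** If every component of a compact cobordism meets its incoming boundary, it has a Morse function without critical points of index $0$, whose lowest and highest levels are regular and are the incoming and outgoing boundaries. The outgoing boundary may be empty, in which case no condition is placed on the highest level (Milnor, 1965, Theorem 8.1).
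- **(F7)** For a $C^1$ map $\mathbb R^N\to\mathbb R^N$ with everywhere invertible derivative, the points whose iterates converge to a fixed point with an eigenvalue of modulus greater than $1$ form a null set (Lee et al., 2017, Theorem 2).

**Lemma 3.** *Let $G$ be reductive and volume preserving. Let $p=(p_1,\dots,p_r)$ be homogeneous generators, of positive degree, of its real invariant ring. Then $(p,1/\delta)$ identifies $X$ with a closed semialgebraic submanifold of $\mathbb R^{r+1}$.*

*Proof.* Let $\mathbf G$ be the Zariski closure of $G$. Every invariant regular function on $\mathrm{GL}(n,\mathbb C)$ is an invariant polynomial divided by a power of $\delta$. By (F4), $(p,1/\delta)$ identifies $\mathbf G\backslash\mathrm{GL}(n,\mathbb C)$ with a smooth closed subvariety, defined over $\mathbb R$.

Its real points form a closed submanifold, on which $\mathrm{GL}(n)$ acts by right translation. The orbit maps are submersions because their complexifications are. So every real orbit is open, and hence also closed. The orbit of the base point is $X$, which is semialgebraic by (F5). ∎

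**Lemma 4** (generic projection). *Let $\Sigma$ be a semialgebraic set of unit vectors in $\mathbb R^N$ with $\dim\Sigma<k$. Some linear map $\mathbb R^N\to\mathbb R^k$ sends every vector of $\overline\Sigma$ to a vector of norm at least $1$.*

*Proof.* Vanishing at a given unit vector imposes $k$ independent conditions on a linear map. Since $\dim\overline\Sigma<k$, a generic map has no zero on the compact set $\overline\Sigma$. Rescale it. ∎

### A.2 Proof of Theorem 2

Conjugating $G$ does not affect the statements in this section, so we do so freely.

#### A.2.1 Smooth Invariants

**Lemma 5.** *Let $P$ be the total space of a vector bundle $\eta$ over a closed $m$-manifold $M$. Let $\xi$ be a bundle on $P$ with $TP\oplus\xi$ stably trivial. If $k=\dim P+\operatorname{rank}\xi\ge2m+1$, then $P$ embeds in $\mathbb R^k$.*

*Proof.* Embed $M$ in $\mathbb R^k$. Its normal bundle and $\eta\oplus\xi|_M$ are both stable inverses of $TM$, and both have rank $k-m>m$. By (F1) they are isomorphic. A tubular neighborhood of $M$ therefore contains an embedded copy of $P$. ∎

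**Lemma 6.** *Let $G$ have finitely many components. Let $H=\mathrm{GL}(n)$, or let $H=S$ if $G$ is volume preserving. Then $G\backslash H$ embeds in $\mathbb R^{\dim H}$.*

*Proof.* Take $K$ from (F2), and conjugate so that $K\subset\mathrm O(n)$. The bundle $K\backslash H\to G\backslash H$ has contractible fibers, so it has a smooth section. A section is an embedding, so it suffices to embed $P=K\backslash H$.

By polar decomposition, $P$ is a trivial vector bundle over $M=K\backslash(H\cap\mathrm O(n))$. The map $B\mapsto\frac d{dt}[he^{tB}]|_{t=0}$ is a surjection from the trivial bundle with fiber $\mathrm{Lie}(H)$ onto $TP$. If $\xi$ is its kernel, then $TP\oplus\xi$ is trivial of rank $\dim H$. Finally,
$$\dim H\ge n^2-1\ge n(n-1)+1\ge2\dim M+1,$$
so Lemma 5 applies. ∎

*Proof of Theorem 2(a).* The upper bound is Lemma 6. The lower bound follows from invariance of domain. ∎

*Proof of Theorem 2(b).* The kernel of $B\mapsto\frac d{dt}[he^{tB}]|_{t=0}\in T_{[h]}X$ is $h^{-1}\mathfrak gh$. Hence $TX\oplus\mathrm{ad}$ is trivial. The normal bundle of any immersion $X\to\mathbb R^k$ is therefore stably isomorphic to $\mathrm{ad}$, which gives $k\ge D+\gamma(G)$.

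For the converse, use (F3). The manifold $X$ is a vector bundle over a closed manifold of dimension $m=n(n-1)/2-\dim K$. The space $\mathfrak a$ consists of commuting traceless symmetric matrices, so $\dim\mathfrak a\le n-1$ and $\dim\mathfrak p\le\dim K+n-1$. Consequently,
$$D-2m=n+\dim K-\dim\mathfrak p\ge1.$$
Apply Lemma 5 with a bundle $\xi$ of rank $\gamma(G)$ that is stably isomorphic to $\mathrm{ad}$. ∎

#### A.2.2 Polynomial Invariants

Approximation on compact sets does not turn these embeddings into polynomial ones, because $X$ is not compact. We repeat the construction using only rational operations.

Let $G\subset\mathrm O(n)$, $a=n(n+1)/2$ and $m=n(n-1)/2$. Define
$$W=\{w\in\mathrm{GL}(n):w^\top w\text{ is diagonal}\},\qquad Z=G\backslash W.$$
Then $\dim W=a$. By Lemma 3, $Z$ is a closed semialgebraic submanifold of $\mathbb R^{r+1}$ of dimension at most $a$.

Call a function on $Z$ *regular* if it is a quotient of invariant polynomials whose denominator has no zero on $W$. Regular functions form a ring in which nowhere vanishing elements are invertible.

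**Lemma 7.** *If $k-j>\dim Z$, any pointwise independent regular maps $v_1,\dots,v_j:Z\to\mathbb R^k$ extend to a pointwise basis of regular maps.*

*Proof.* We use induction on $j$, the case $j=0$ being clear. Since $\dim Z<k-1$, some constant vector $v_0\ne0$ is nowhere parallel to $v_1$. Put $V=(v_0,v_1)$. The regular matrix
$$I+V\begin{pmatrix}-1&1\\1&-1\end{pmatrix}(V^\top V)^{-1}V^\top$$
exchanges $v_0$ and $v_1$ and fixes their orthogonal complement, so it is an involution. After applying it, we may assume $v_1=v_0$. Now apply the induction hypothesis to $v_2,\dots,v_j$ in $\mathbb R^k/\mathbb Rv_0$. ∎

*Proof of Theorem 2(c).* Put $k=2a+1=n^2+n+1$. Lemma 4, applied to the unit secants of $Z$, gives a linear map $\iota:\mathbb R^{r+1}\to\mathbb R^k$ with
$$\|\iota(z)-\iota(z')\|\ge\|z-z'\|\qquad(z,z'\in Z).\tag{3}$$
In particular, $\iota$ embeds $Z$.

*Step 1: transverse regular fields.* Let $\mathfrak b$ be the $a$-dimensional space of matrices $B$ with $B+B^\top$ diagonal. Differentiating $w^\top w$ shows that $T_wW=w(w^\top w)^{-1}\mathfrak b$. View the coordinates $\iota_i$ as invariant functions on $\mathrm{GL}(n)$, and define $J([w]):\mathfrak b\to\mathbb R^k$ by
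$$(J([w])B)_i=\big\langle\mathcal A\iota_i(w),\,(w^\top w)^{-1}B\big\rangle.$$
This matrix is regular, and its image is the tangent space of $\iota(Z)$. In particular, it has constant rank.

The orthogonal projection $\Pi$ onto $\ker J$ is also regular. Indeed, if $\det(tI-J^\top J)=t^{a-\dim Z}\chi(t)$, then $\Pi=\chi(J^\top J)/\chi(0)$.

Let $T:\mathfrak b\to\mathbb R^k$ be a constant matrix, and consider the equation $(J(z)+T\Pi(z))B=0$ with $\|B\|=1$. It is impossible if $\Pi(z)B=0$. Otherwise it imposes $k$ independent conditions on $T$. The pairs $(z,B)$ form a set of dimension less than $k$, so for generic $T$ the matrix $J+T\Pi$ is everywhere injective. Its image contains that of $J$.

Lemma 7 completes its $a$ columns with $a+1$ further regular columns. Keep $m+1$ of these as a matrix $V(z)$, and divide by $1+\|V\|^2$ so that $\|V\|\le1$. Then
$$\Psi:Z\times\mathbb R^{m+1}\to\mathbb R^k,\qquad\Psi(z,v)=\iota(z)+V(z)v,$$
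has injective differential at every point $(z,0)$.

*Step 2: a rational tube.* For $R\ge0$, let $\varrho(R)$ be the supremum of all $t\le1$ such that $\Psi$ is injective, with injective differential, on $\{\|z\|\le R,\ \|v\|<t\}$. By compactness and (3), $\varrho(R)>0$. The function $\varrho$ is nonincreasing and semialgebraic. By (F5), there are $c>0$ and an integer $b\ge0$ such that
$$\varepsilon(z):=c(1+\|z\|^2)^{-b}<\varrho(\|z\|+2)\qquad(z\in Z).$$

Suppose that $\Psi(z,v)=\Psi(z',v')$, where $\|v\|\le\varepsilon(z)$, $\|v'\|\le\varepsilon(z')$ and $\|z\|\le\|z'\|$. Then (3) gives $\|z'\|\le\|z\|+2$. Also $\|v\|,\|v'\|<\varrho(\|z\|+2)$. Hence $(z,v)=(z',v')$. So $\Psi$ is an injective immersion on the whole tube $\|v\|\le\varepsilon(z)$.

*Step 3: clearing denominators.* Gram–Schmidt without normalization writes each invertible matrix uniquely as $h=w(h)u(h)$, with $w(h)\in W$ and $u(h)$ unit upper triangular. The factor $u(h)$ is rational in $h^\top h$, and its denominators are leading principal minors of $h^\top h$. Thus $u$ is invariant, $w$ is equivariant, and $[h]\mapsto(z,u)=([w(h)],u(h))$ is a diffeomorphism $X\to Z\times\mathbb R^m$.

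Let $\sigma:\mathbb R^m\to\mathbb R^{m+1}$ be inverse stereographic projection into the unit sphere. By Step 2,
$$h\longmapsto\Psi\big(z,\varepsilon(z)\sigma(u)\big)$$
is an orbit embedding. The minors above are invariant and positive on $\mathrm{GL}(n)$. So this map has the form $F_1/F_0$, where $F_1$ is a vector of $k$ invariant polynomials and $F_0$ is an invariant polynomial without zeros on $\mathrm{GL}(n)$. Then $(F_0,F_1)$ is also an orbit embedding, and it has $n^2+n+2$ coordinates. ∎

### A.3 Proof of Theorem 1

#### A.3.1 A Criterion for Convergence

**Lemma 8.** *Let $L=(\delta-1)^2+\delta^4u$, where $u\ge0$ is smooth and invariant on $\mathbb R^{n\times n}$ and $u(I)=0$. Assume:*

1. *$\mathcal EL(h)>0$ whenever $L(h)\ge1$ and $\delta(h)\ne0$.*
2. *For each $c<1$, the set $G\backslash\{L\le c\}$ is compact in $X$.*
3. *On $G\backslash\{L<1\}$, all critical points of $L$ are nondegenerate, and only $[I]$ has index $0$.*

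*Then $L$ satisfies (B2) and (B3).*

*Proof.* Note that $L<1$ implies $0<\delta<2$.

*Local minimizers.* Elements of $G$ are global minimizers. By conditions 1 and 3, no other invertible matrix is a local minimizer. A singular matrix has $L=1$ and is a limit of matrices with $\delta>0$. Along such a sequence, $L=1-2\delta+O(\delta^2)$ is eventually less than $1$. This proves (B2).

The gradient flow $\varphi_t$ exists for all $t\ge0$, since $\int_0^t\|\dot h\|\le\sqrt{tL(h(0))}$. We distinguish two kinds of trajectories.

*Trajectories that enter $\{L<1\}$.* These eventually stay in a compact subset of $X$. As $G$ may be noncompact, we must still show that $h(t)$ is bounded. We adapt the length argument of Łojasiewicz (1984).

Let $\ell=\lim L(h(t))$ and $v(t)=L(h(t))-\ell$. If $v$ vanishes at some time, the trajectory is stationary, so assume $v>0$. The quantity $\|\mathcal AL\|$ is the length of $dL$ for a Riemannian metric on $X$. By compactness and nondegeneracy, for large $t$,
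$$\|h\|\,\|\nabla L\|\ge\|\mathcal AL\|\ge c\sqrt v.$$
It follows that
$$-\frac d{dt}\sqrt v=\frac{\|\nabla L\|^2}{2\sqrt v}\ge\frac c2\,\frac{\|\dot h\|}{\|h\|}.\tag{4}$$
Integrating (4) shows that $\log\|h(t)\|$ is bounded. Then $\dot v=-\|\nabla L\|^2\le-cv$, and (4) gives $\int_t^\infty\|\dot h\|\le C\sqrt{v(t)}$. Hence $h(t)$ converges exponentially to a critical point $h_\infty$ with $L(h_\infty)<1$.

If $h_\infty\notin G$, condition 3 shows that $\nabla^2L(h_\infty)$ has a negative eigenvalue. Then $d\varphi_1(h_\infty)=\exp(-\nabla^2L(h_\infty))$ has an eigenvalue greater than $1$. By (F7), this happens only for a null set of initial points.

*Trajectories that stay in $\{L\ge1\}$.* By (2), $\mathcal EL=0$ at singular matrices. Together with condition 1, this gives $\frac d{dt}\|h\|^2=-2\mathcal EL\le0$. So the trajectory is bounded. Its limit points are critical and have $L\ge1$, so they are singular. Hence $\delta(h(t))\to0$.

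On bounded sets, (2) gives $|\delta|\le C\|\nabla\delta\|$, and we have
$$\nabla L=2(\delta-1)\nabla\delta+O(|\delta|^3),\qquad\Delta L=2\|\nabla\delta\|^2+2(\delta-1)\Delta\delta+O(\delta^2).$$
For small $|\delta|$, the first formula gives $\|\nabla L\|\ge\|\nabla\delta\|$. Since $\Delta\delta\ge0$, the second then gives $\Delta L\le C\|\nabla L\|^2$. Now $\int_0^\infty\|\nabla L\|^2dt\le L(h(0))$. Therefore the Jacobian
$$\det d\varphi_t(h(0))=\exp\Big(-\int_0^t\Delta L(h(t'))\,dt'\Big)$$
is bounded away from zero along each such trajectory.

Let $B_j$ be the closed set of initial points of these trajectories that have norm at most $j$ and Jacobian at least $1/j$ for all $t$. The sets $B_j$ cover all the initial points in question. Since $\varphi_t$ is injective, for each $\eta>0$,
$$\operatorname{vol}\{h\in B_j:|\delta(\varphi_th)|\le\eta\}\le j\operatorname{vol}\{h:\|h\|\le j,\ |\delta(h)|\le\eta\}.$$
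As $t\to\infty$, the left side tends to $\operatorname{vol}B_j$ by dominated convergence. As $\eta\to0$, the right side tends to $0$. Every $B_j$ is therefore null, which proves (B3). ∎

**Lemma 9.** *Let $M$ be a connected manifold, either compact or without boundary, and let $y_0$ be an interior point. Let $F:M\to\mathbb R^k$ be smooth and bounded, with $F(y_0)=0$ and $dF(y_0)$ injective. There is a smooth $\psi:M\to\mathbb R$ with $\psi(y_0)=0$ such that $\psi^2+\|F\|^2$ is a proper Morse function, has $y_0$ as its only critical point of index $0$, and has positive outward derivative along $\partial M$.*

*Proof.* The case of a point is trivial. Otherwise $y_0$ is a nondegenerate minimum of $\|F\|^2$. For small $\eta$, the component $M_0$ of $\{\|F\|^2\le\eta\}$ containing $y_0$ is a disc with no other critical point.

If $M$ is compact, put $M_1=M$. Otherwise, exhaust $M$ by compact connected domains $M_j$ with smooth boundary and $M_{j-1}\subset\operatorname{int}M_j$. Every component of $M_j\setminus\operatorname{int}M_{j-1}$ meets $\partial M_{j-1}$. So (F6) gives a Morse function on this cobordism, with values in $[\eta+j-1,\eta+j]$ and no critical point of index $0$.

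Join these functions to $\|F\|^2$ on $M_0$. They increase strictly across each interface, so they can be smoothed in collars without new critical points. The result is a proper Morse function $\mu_0$ whose only zero, and only critical point of index $0$, is $y_0$.

Near $y_0$, the function $\mu_0+C\mu_0^2-\|F\|^2$ equals $C\mu_0^2$. For large $C$ it is positive everywhere else, because $F$ is bounded. Its square root $\psi$ is therefore smooth. Finally, $\psi^2+\|F\|^2=\mu_0+C\mu_0^2$ has the same critical points and indices as $\mu_0$. ∎

#### A.3.2 Smooth Invariants

*Proof of Theorem 1(a) and (b).* Choose an embedding $F:Y\to\mathbb R^{k-2}$. We can take $k-2=2D-1$ by (F1), and $k-2=n^2-1$ in case (b) by Lemma 6. We may assume that $F$ is bounded and $F([I])=0$. Take $\psi$ from Lemma 9, and put $P=(\psi,F)$ and $\mu=\|P\|^2$.

To extend across the singular matrices, let $\chi:\mathbb R\to\mathbb R$ be smooth and convex, zero on $(-\infty,1]$, and positive elsewhere. Each map $\chi(j\delta(h)^2)P(y(h))$ extends smoothly by zero to $\mathbb R^{n\times n}$. Choose $c_j>0$ so that $c_j$ times this map, and also $c_j\chi(js^2)$, have $C^j$ norm at most $2^{-j}$ on the ball of radius $j$. Then
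$$\lambda(s)=\sum_{j\ge1}c_j\chi(js^2)$$
is smooth, even, convex, and positive for $s\ne0$. The map $\lambda(\delta)P(y)$ is smooth on $\mathbb R^{n\times n}$. Define
$$f=\big(\delta,\ \delta^2\lambda(\delta)P(y)\big).$$

The first coordinate detects invertibility and determines $s$. For each $s\ne0$, the other coordinates embed $Y$. This gives (B1).

With $\beta(s)=s^4\lambda(s)^2$, the loss is $L=(s-1)^2+\beta(s)\mu(y)$. We check the conditions of Lemma 8.

1. Since $s\beta'(s)\ge\beta(s)$, we have $\mathcal EL=\kappa s\,\partial_sL\ge\kappa(s^2+L-1)$.
2. If $L\le c<1$, then $s$ lies in a compact subset of $(0,2)$ and $\mu(y)$ is bounded. The function $\mu$ is proper.
3. At a critical point with $s>0$, we have $d\mu(y)=0$. The Hessian is then block diagonal, with blocks $2+\beta''\mu>0$ and $\beta\operatorname{Hess}\mu$. It is nondegenerate. Its index is $0$ only if $y=[I]$, which forces $s=1$. ∎

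#### A.3.3 Polynomial Invariants

**Proposition 10.** *Let $G$ be reductive and volume preserving. Let $F:\mathbb R^{n\times n}\to\mathbb R^k$ be a polynomial invariant that is an injective immersion on each level set of $\delta$ in $X$. Then $G$ has a benign polynomial invariant with $k+3$ coordinates.*

*Proof.* Subtract a constant so that $F(I)=0$, and take $p$ from Lemma 3. Choose positive integers $e_i$ so that $N=\sum_ip_i^{2e_i}$ is homogeneous, say of degree $d$. Every invariant polynomial is bounded in absolute value by a constant times a power of $1+N$. By Lemma 3, the sets $\{N\le C,\ |\delta|\ge c\}$ are compact in $X$.

In particular, $N|_Y$ is proper. By (F5) it has finitely many critical values. Rescale $N$ so that these values and $N(I)$ are at most $\frac12$.

*Step 1: a polynomial on a compact core.* The set $Y_1=Y\cap\{N\le1\}$ is a compact manifold with possibly empty boundary. It is a deformation retract of $Y$, so it is connected. Apply Lemma 9 to $F|_{Y_1}$, and extend the resulting $\psi$ smoothly to $Y$.

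Let $\xi$ be the gradient of $N|_Y$ for some Riemannian metric. For some $\eta\in(0,\frac12)$, the function $Q=\psi^2+\|F\|^2$ has two properties on $Y$:

- $\xi Q>0$ on $\{1-\eta\le N\le1+\eta\}$.
- On $\{N\le1-\eta\}$, its critical points are nondegenerate and exactly one has index $0$.

These properties persist under perturbations that are $C^2$-small on $Y\cap\{N\le1+\eta\}$. By Weierstrass approximation, we may therefore take $\psi$ to be a polynomial in $p$ with $\psi(I)=0$.

*Step 2: a gradient bound outside the core.* The matrix $\mathcal A_0N$ has no zero on the closed semialgebraic set $Y\cap\{N\ge1\}$. By (F5), $\|\mathcal A_0N\|\ge cN^{-\alpha}$ there, for some $\alpha\ge0$.

If $N(h)\ge1$ and $0<\delta(h)\le1$, then $[\delta(h)^{-1/\kappa}h]$ lies in that set. By homogeneity,
$$\|\mathcal A_0N(h)\|\ge c\,\delta(h)^{(\alpha+1)d/\kappa}N(h)^{-\alpha}.\tag{5}$$
Fix an integer $b$ with $2b\ge4+(\alpha+1)d/\kappa$. For a large integer $M$ and a small $\tau>0$, chosen in this order, define
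$$f=\Big(\delta,\ \sqrt\tau\,\delta^2\big(N^M-N(I)^M\big),\ \sqrt\tau\,\delta^b\psi,\ \sqrt\tau\,\delta^bF\Big).$$
The assumption on $F$ gives (B1). The loss is
$$L=(\delta-1)^2+\tau\mu,\qquad\mu=T+\delta^{2b}Q,\qquad T=\delta^4\big(N^M-N(I)^M\big)^2.$$

*Step 3: the choice of $M$.* Suppose that $N\ge1+\eta$, so that $N^M-N(I)^M\ge\frac12N^M$. There are constants $C,\alpha'$, independent of $M$, such that
$$\mathcal ET-\kappa T\ge\delta^4N^{2M},\qquad\big|\mathcal E(\delta^{2b}Q)-\kappa\delta^{2b}Q\big|\le C\delta^4N^{\alpha'}.$$
If also $0<\delta\le1$, then (2) and (5) give
$$\|\mathcal A_0T\|\ge c\,\delta^{2b}N^{2M-1-\alpha},\qquad\|\mathcal A_0(\delta^{2b}Q)\|\le C\delta^{2b}N^{\alpha'},$$
with $c$ independent of $M$. For large $M$, the term $T$ dominates in both comparisons. Hence
$$\mathcal E\mu\ge\kappa\mu\quad\text{if }N\ge1+\eta,\tag{6}$$
$$\mathcal A_0\mu\ne0\quad\text{if }N\ge1+\eta\text{ and }0<\delta\le1.\tag{7}$$

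Now restrict $\mu$ to $Y$. By (7), it has no critical point with $N\ge1+\eta$. It has none with $1-\eta\le N\le1+\eta$, where $\xi Q>0$ and $\xi T\ge0$. On $\{N\le1-\eta\}$, we have $T\to0$ in $C^2$ as $M\to\infty$. So for large $M$, the function $\mu|_Y$ has finitely many critical points $y_i$. All are nondegenerate, and exactly one has index $0$. Fix such an $M$.

Both $\mu$ and $\mathcal E\mu$ are $\delta^2$ times an invariant polynomial. Therefore
$$\mu+|\mathcal E\mu|\le C\delta^2\quad\text{if }N\le1+\eta.\tag{8}$$

*Step 4: the choice of $\tau$.* We check the conditions of Lemma 8. By (6) and (8),
$$\mathcal EL=\kappa(\delta^2+L-1)+\tau(\mathcal E\mu-\kappa\mu)\ge(\kappa-C\tau)\delta^2+\kappa(L-1).$$
This gives condition 1 for small $\tau$.

If $L\le c<1$, then $\delta$ lies in a compact subset of $(0,2)$, and the term $T$ bounds $N$. This gives condition 2.

For condition 3, consider a critical point with $L<1$. It satisfies $0<\delta<2$, $\mathcal A_0\mu=0$, and
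$$2\kappa\delta(\delta-1)+\tau\mathcal E\mu=0.\tag{9}$$
If $N\ge1+\eta$, then (6) and (9) force $\delta\le1$, which contradicts (7). Hence $N<1+\eta$, and (8) and (9) give $|\delta-1|\le C\tau$. For small $\tau$, these critical points thus lie in a compact subset of $X$ that does not depend on $\tau$.

In the coordinates $(s,y)$, they solve
$$d_y\mu(s,y)=0,\qquad2(s-1)+\tau\,\partial_s\mu(s,y)=0.$$
At $\tau=0$, the solutions of this system are the points $(1,y_i)$, and its Jacobian is invertible at each of them. By compactness and the implicit function theorem, for small $\tau$ there is exactly one solution near each $(1,y_i)$, and there are no others in the compact set.

At such a solution, $\partial_s^2L=2+O(\tau)$. The Schur complement of this entry in the Hessian is $\tau\big(\operatorname{Hess}(\mu|_Y)(y_i)+O(\tau)\big)$. So the critical point is nondegenerate and has the same index as $y_i$. Exactly one has index $0$, and it is $[I]$ because $L(I)=0$. Lemma 8 now gives (B2) and (B3). ∎

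*Proof of Theorem 1(c) and (d).* For (d), apply Proposition 10 to the map of Theorem 2(c).

For (c), consider the unit vectors in the directions $p(h)-p(h')$, where $[h]\ne[h']$ are points of $X$ with $\delta(h)=\delta(h')$. They form a semialgebraic set of dimension at most $2D-1$. By Lemma 3, its closure contains the unit tangent vectors of the images under $p$ of the level sets of $\delta$ in $X$. Lemma 4 therefore gives $2D$ linear combinations of the $p_i$ that form an injective immersion on every level set. Proposition 10 yields a benign polynomial invariant with $2D+3$ coordinates. ∎
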